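# On the Asymptotic Optimality of Energy Balancing in Linear Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelines and tunnels can be monitored by battery-powered sensors placed along a line. In every timeslot, the active sensors must connect two sinks and be numerous enough for compressive sensing. Du, Gkatzikis, Fischione and Xiao studied a rule that selects these sensors by their normalized residual energy. Their main theorem states that the rule is asymptotically optimal as the batteries grow, and a second theorem states that it always attains half of the maximum lifetime. Both statements are false, so neither admits a proof at its stated strength. On a network of eleven sensors the limiting ratio is at most 11/12, and on other networks the ratio is arbitrarily small, however ties are broken. We then give a short, self-contained proof that asymptotic optimality holds on every network of the model after one change: the normalization is reset whenever a sensor is depleted. For the unchanged rule, each of the two guarantees is recovered under an explicit condition.

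## I. Introduction

The lifetime of a wireless sensor network (WSN) depends on how work is shared among its batteries. A natural policy is energy balancing: activate as few sensors as possible, and prefer those that have the largest fraction of their energy left.

Du et al. [1] analyze this policy on a line, under a connectivity constraint and a cardinality constraint. Let $T_G$ be its lifetime and $T_{\max}$ the maximum lifetime. Write $T_G(\eta)$ and $T_{\max}(\eta)$ for these values when all batteries are multiplied by a positive integer $\eta$. Theorems 2 and 3 of [1] assert, respectively, that every such network satisfies

$$\lim_{\eta\to\infty}\frac{T_{\max}(\eta)-T_G(\eta)}{T_{\max}(\eta)}=0, \tag{A}$$

$$T_G\ge \tfrac12 T_{\max}. \tag{B}$$

This paper set out to simplify the proof of (A). That cannot be done, because (A) does not hold. The results obtained instead are the following:

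- We give a formula for $T_{\max}$ and a schedule attaining it (Theorem 1 in Section IV-A).
- We disprove (A) and (B) by examples that can be checked by hand (Theorem 2 in Section IV-B).
- We prove (A), with no further assumption on the network, for energy balancing with resets (Theorem 3 in Section IV-C).
- For the original rule, we prove (A) when the cardinality constraint limits the lifetime, and (B) when that constraint is implied by connectivity (Theorem 4 in Section IV-C).

Section II discusses related work, and Section III describes the model. Section IV contains the analysis. Section V compares the two rules on an example, and Section VI concludes. The lemmas are proved in the appendices.

## II. Related Work

### A. Lifetime maximization by flows

Flow formulations of network lifetime go back at least to Chang and Tassiulas [2]. For coverage of a line without a cardinality constraint, Bagaria, Pananjady and Vaze [3] obtain the exact optimum from a maximum flow. The closest work is [1], from which we take the model and the balancing rule. Its analysis counts augmenting routes in a flow network. Our first counterexample is built around the four-sensor configuration in its Fig. 2. We know of no earlier correction of (A) or (B).

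We use intervals in place of flows. The rounding in Lemma 1 is Madow's systematic sampling [4], and the resulting schedule is McNaughton's wrap-around rule [5]. The underlying integrality is the classical total unimodularity of interval matrices; see [6] for a recent use with a cardinality constraint. Theorem 1 is a direct application of these known ideas.

### B. Greedy rules and minimum-norm points

Until a sensor is depleted, energy balancing is a form of herding [7]. Bach, Lacoste-Julien and Obozinski [8] identified herding with a conditional gradient method for a quadratic objective. Lemma 4 is the usual squared-distance estimate for such methods, in the style of Blackwell [9]. The steps specific to the present problem are Lemmas 2 and 3. They show that spending energy at the rates given by the minimum-norm point wastes no lifetime. None of the cited results is needed to check the proofs.

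## III. Problem Formulation and Preliminaries

The sensors form the set $V=\{1,\dots,N\}$, and the sinks are numbered $0$ and $N+1$. The assumptions are those of [1].

**Assumption 1.** Two nodes are linked exactly when their distance is at most a common range $r$.

**Assumption 2.** The nodes lie on a line, at positions $\xi_0\le\xi_1\le\dots\le\xi_{N+1}$.

Sensor $i$ has a positive integer budget $E_i$ and spends one unit in each timeslot in which it is active. For a vector $w$ and a set $X$, write $w(X)=\sum_{i\in X}w_i$. Minima, maxima and inequalities between vectors are taken coordinatewise.

### A. Lifetime maximization problem

**Definition 1 (Feasible Profile).** A set $S\subseteq V$ is *connected* if $S$ and the two sinks induce a connected graph. It is a *feasible profile* if, in addition, $|S|\ge M$. Here $M\ge1$ is the integer denoted $M_{\rm cs}$ in [1].

The maximum lifetime $T_{\max}$ is the greatest length of a sequence of feasible profiles that uses each sensor $i$ at most $E_i$ times. We assume that a feasible profile exists.

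**Definition 2 (Cut).** A *cut* is a set $W=\{a+1,\dots,b-1\}$ with $\xi_b-\xi_a>r$.

A set $S$ is connected exactly when consecutive members of $S\cup\{0,N+1\}$ are in range. Equivalently, $S$ meets every cut. In particular, supersets of connected sets are connected.

### B. Energy balancing problem

The rule of [1, Algorithm 2] is as follows.

**Algorithm G (Energy Balancing).** In each timeslot:

1. Discard the depleted sensors. Stop if no feasible profile remains.
2. Let $M_c$ be the least size of a connected set of remaining sensors, and put $m=\max\{M,M_c\}$.
3. Activate a connected set of $m$ remaining sensors that maximizes the sum of the values $p_i=(\text{residual energy of }i)/E_i$.

Thus $m$ is the least size of an available feasible profile. The modified rule differs in one step.

**Algorithm R (Energy Balancing with Resets).** Run Algorithm G. After each timeslot in which a sensor is depleted, replace the denominator of every surviving sensor's $p_i$ by that sensor's current residual energy.

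Its lifetime is denoted by $T_R$. All results below hold for every way of breaking ties.

## IV. Performance Analysis of Energy Balancing

### A. The maximum lifetime

For a real vector $e\ge0$, define

$$\tau(e)=\min\left\{\min_{W\text{ a cut}}e(W),\ \min_{B\subseteq V,\ |B|<M}\frac{e(V\setminus B)}{M-|B|}\right\}, \tag{1}$$

where a minimum over no cuts is $+\infty$. Let

$$P=\{w\in[0,1]^N:\ w(V)\ge M,\ \ w(W)\ge1\text{ for every cut }W\}.$$

For real $T>0$ we have $\sum_i\min\{e_i,T\}=\min_{B\subseteq V}\big(|B|T+e(V\setminus B)\big)$. Also, truncating entries at $T$ does not affect whether $e(W)\ge T$. Hence

$$\tau(e)\ge T\iff \min\{1,e/T\}\in P. \tag{2}$$

**Lemma 1.** Let $w\in P$. Place half-open intervals $I_1,\dots,I_N$ of lengths $w_1,\dots,w_N$ end to end, and let $S_\theta=\{i: I_i\text{ meets }\theta+\mathbb Z\}$. Then $S_\theta$ is a feasible profile of size $\lfloor w(V)\rfloor$ or $\lceil w(V)\rceil$. The average of its indicator vector over $\theta\in[0,1)$ is $w$.

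*Proof:* See Appendix A. ∎

**Theorem 1.** For nonnegative integer budgets $E$, we have $T_{\max}=\lfloor\tau(E)\rfloor$.

*Proof:* Take a schedule of length $T\ge1$. The average of its indicator vectors lies in $P$ and is at most $\min\{1,E/T\}$. The latter vector therefore lies in $P$, and (2) gives $\tau(E)\ge T$.

Conversely, let $T\le\tau(E)$ be a positive integer, and apply Lemma 1 to $w=\min\{1,E/T\}$. The interval $I_i$ contains exactly $\min\{E_i,T\}$ multiples of $1/T$. So the schedule $S_0,S_{1/T},\dots,S_{(T-1)/T}$ respects every budget. ∎

### B. Counterexamples

**Theorem 2.** Under Assumptions 1 and 2, both (A) and (B) fail.

(a) There is a network of eleven sensors such that, for every positive integer $\eta$,
$$T_{\max}(\eta)=3\eta,\qquad T_G(\eta)\le3\eta-\lfloor\eta/4\rfloor .$$

(b) For every $M\ge4$, there is a network of $2M$ sensors with $T_{\max}=M+1$ and $T_G=2$.

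*Proof:* (a) Put the sinks at $0$ and $20$, and take $r=4$ and $M=4$. Name each sensor by its position, and assign the following budgets.

| Sensor | 2 | 4 | 5 | 7 | 8 | 9 | 10 | 12 | 14 | 16 | 18 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Budget divided by $\eta$ | 2 | 1 | 2 | 1 | 1 | 1 | 1 | 2 | 2 | 1 | 2 |

The cut $W=\{8,9,10\}$ holds $3\eta$ units, so $T_{\max}(\eta)\le3\eta$. Equality is attained by using each of the profiles
$$\{4,8,12,16\},\qquad\{2,5,7,10,14,18\},\qquad\{2,5,9,12,14,18\}$$
for $\eta$ timeslots.

The distance between the sinks is $5r$, so $\{4,8,12,16\}$ is the unique smallest connected set. Algorithm G uses it for the first $\eta$ timeslots. Sensors $4$, $8$ and $16$ are then depleted, $p_{12}=1/2$, and all other sensors are unused.

Every connected set of survivors must contain $2,5,14,18$. Joining $5$ to $14$ takes at least two more sensors, and the only pairs that do so are
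$$\{7,10\},\qquad\{9,10\},\qquad\{9,12\}. \tag{3}$$

Let $k=\lfloor\eta/4\rfloor$. At the start of each of the next $2k$ timeslots, all three pairs are available and $p_{10}>1/2\ge p_{12}$. Thus $\{9,12\}$ is strictly worse than $\{9,10\}$. The algorithm therefore activates sensor $10$ together with a least used sensor among $7$ and $9$. It selects $\{9,10\}$ exactly $k$ times in this period.

Each of these $k$ timeslots takes two units from $W$, and every other timeslot takes at least one. Hence $T_G(\eta)+k\le3\eta$.

(b) Put the sinks at $0$ and $3$, take $r=2$, and place $2M$ sensors in $[1,2]$. Every nonempty set is connected. Give $M+1$ sensors the budget $1$, and give the other $M-1$ sensors the budget $M+1$.

Activating all the large sensors with one small sensor at a time lasts $M+1$ timeslots. This is optimal, since the total energy is $M(M+1)$.

Algorithm G first activates some $M$ sensors. In the second timeslot it activates the other $M$, because only they still have $p_i=1$. Only $M-1$ sensors then survive, so $T_G=2$. ∎

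**Remark 1.** Sensors $7,9,10,12$ form the configuration treated in Lemma 5 of [1]. The argument there is that the middle pair, here $\{9,10\}$, is selected at most once. It starts from a state in which all four normalized energies equal $1$. In example (a), an earlier route has already drained half of sensor $12$, and the middle pair is selected a number of times that grows linearly in $\eta$.

**Remark 2.** Example (a) does not depend on recomputing $M_c$. If $M_c$ were kept at its initial value, the algorithm would stop after only $\eta$ timeslots.

### C. Performance guarantees

The loss in example (a) begins after the first depletion. We show that almost nothing is lost before that moment, on any network.

Let $T=\tau(E)$ and $c=\min\{1,E/T\}$, and let $m$ be the least size of a feasible profile of the full network. By (2) and Lemma 1, $c$ is an average of feasible profiles. Hence

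$$c(V)\ge m. \tag{4}$$

Use the inner product $\langle v,w\rangle=\sum_i v_iw_i/E_i$ and its norm $\|\cdot\|$. Let $x$ be the point of least norm in

$$Q=\{w\ge0:\ w(V)=m,\ \ w(W)\ge1\text{ for every cut }W,\ \ w_i\le1\text{ whenever }E_i>T\}.$$

This set is compact and convex, and it contains the indicator of each feasible profile of size $m$. By minimality,

$$\langle x,w-x\rangle\ge0\qquad\text{for all }w\in Q. \tag{5}$$

Write $R^t=\max\{0,E-tx\}$ for the energy left after spending at the rates $x$ for time $t$. The next two lemmas show that this spending wastes no lifetime.

**Lemma 2.** We have $x\in P$. Moreover, $R^t(W)\ge T-t$ for every cut $W$ and all $0\le t<T$.

*Proof:* See Appendix B. ∎

**Lemma 3.** For all $t\ge0$, we have $\tau(R^t)\ge T-t$.

*Proof:* See Appendix C. ∎

The algorithm follows these rates closely.

**Lemma 4.** Suppose that the first depletion under Algorithm G occurs in timeslot $t$. Let $y_i$ count the activations of sensor $i$ in timeslots $1,\dots,t$. Then $\|y-tx\|^2\le N$.

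*Proof:* See Appendix D. ∎

We can now prove the corrected form of (A).

**Theorem 3.** Every WSN satisfying Assumptions 1 and 2 has
$$T_{\max}-T_R\le N\left(1+\sqrt{N\,E(V)}\right).$$
In particular,
$$\frac{T_{\max}(\eta)-T_R(\eta)}{T_{\max}(\eta)}=O(\eta^{-1/2})\longrightarrow0 .$$

*Proof:* Take $t$ and $y$ from Lemma 4, and put $E'=E-y$ and $\delta=\sqrt{N\,E(V)}$. Since $E'\ge0$, the Cauchy–Schwarz inequality gives
$$\sum_i|E'_i-R^t_i|\le\sum_i|y_i-tx_i|\le\sqrt{E(V)}\,\|y-tx\|\le\delta .$$
Each term of (1) thus changes by at most $\delta$ when $R^t$ is replaced by $E'$. Lemma 3 gives $\tau(E')\ge T-t-\delta$. By Theorem 1, the maximum lifetime $T'_{\max}$ for the budgets $E'$ satisfies
$$T_{\max}\le t+T'_{\max}+\delta+1. \tag{6}$$

Algorithm R agrees with Algorithm G through timeslot $t$. It then starts afresh on the survivors, with budgets $E'$. They form a network satisfying the same assumptions, with fewer sensors and less total energy. We may therefore repeat (6) until the remaining maximum lifetime is zero, which takes at most $N$ repetitions. Adding these inequalities proves the first claim.

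For budgets $\eta E$, the bound is $O(\sqrt\eta)$, whereas $T_{\max}(\eta)\ge\eta$. ∎

For the unchanged algorithm, the following parts of (A) and (B) remain valid.

**Theorem 4.** Consider a WSN satisfying Assumptions 1 and 2.

(a) If $\tau(E)$ is attained by the second minimum in (1), then
$$T_G\ge\left(1-\sqrt{N/\min_iE_i}\right)T_{\max},$$
and (A) holds. This is the case, for example, if every cut holds at least a fraction $1/M$ of the total energy.

(b) If $M\le M_c$ in the first timeslot, then (B) holds.

*Proof:* (a) Let $B$ attain the minimum. Then $c(V)\le|B|+E(V\setminus B)/T=M\le m$. Together with (4), this shows that $c\in Q$. Every $w\in Q$ has $w(V)=c(V)$, so
$$\langle c,w-c\rangle=\sum_i\Big(\frac{c_i}{E_i}-\frac1T\Big)(w_i-c_i)=\sum_{i:\,E_i>T}\Big(\frac1{E_i}-\frac1T\Big)(w_i-1)\ge0 .$$
Hence $x=c$. In Lemma 4, choose a depleted sensor $i$, so that $y_i=E_i$. Then
$$E_i(1-t/T)\le y_i-tx_i\le\sqrt{NE_i}.$$
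The bound follows from $T_G\ge t$ and $T\ge T_{\max}$. The hypothesis is unchanged when $E$ is scaled, which gives (A). For the last sentence, take $B=\emptyset$ in (1).

(b) Discarding sensors cannot decrease $M_c$. Thus the algorithm always activates a smallest connected set of survivors, and it stops only when the survivors are disconnected.

At that point, two consecutive surviving nodes $a<b$, possibly sinks, are out of range. The set $W=\{i>a:\xi_i-\xi_a\le r\}$ is then a fully depleted cut, and its members are pairwise in range. A smallest connected set has at most two members in $W$, since the middle one of three could be removed. Therefore $2T_G\ge E(W)\ge T_{\max}$. ∎

## V. Evaluation on an Example

The effect of resetting can be computed directly on the network of Theorem 2(a). After timeslot $\eta$, sensors $7,9,10,12$ all have residual energy $\eta$ and denominator $\eta$. Let $n$ count the later selections of the pair $\{9,10\}$. Until the next depletion, the list (3) gives
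$$(p_7-p_9)+(p_{12}-p_{10})=2n/\eta .$$
Once $n=1$, one of the other two pairs is therefore strictly better than $\{9,10\}$.

Sensor $7$ always has at least as much energy as sensor $10$, and sensor $12$ has at least as much as sensor $9$. Each of $2,5,14,18$ has at least as much as $9$ and $10$ together. So the next depletion includes $9$ or $10$, and the run continues until both are empty. Hence $T_R(\eta)=3\eta-n\ge3\eta-1$.

**Table I.** Proved values and bounds for the network of Theorem 2(a).

| $\eta$ | $T_{\max}$ | $T_G$ | $T_R$ |
|---|---|---|---|
| 40 | 120 | at most 110 | at least 119 |
| 400 | 1200 | at most 1100 | at least 1199 |

## VI. Conclusion

Balancing energy relative to the initial batteries is neither asymptotically optimal nor a 1/2-approximation on linear networks. It loses little until the first sensor is depleted, and resetting the normalization at each depletion makes it asymptotically optimal on every such network. When the schedule can be planned in advance, Theorem 1 gives the exact optimum.

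We have not determined the worst limiting ratio of the original rule. It is at most 11/12, and we leave open whether it is at least 1/2 outside the cases of Theorem 4.

## Appendix A: Proof of Lemma 1

Each $I_i$ has length at most $1$, so it contains at most one point of $\theta+\mathbb Z$. It contains such a point for a set of $\theta\in[0,1)$ of measure $w_i$. Consequently $|S_\theta|$ is the number of points of $\theta+\mathbb Z$ in a half-open interval of length $w(V)$. This number is $\lfloor w(V)\rfloor$ or $\lceil w(V)\rceil$, and so is at least $M$. The intervals belonging to a cut form one half-open interval of length at least $1$, so $S_\theta$ meets that cut. ∎

## Appendix B: Proof of Lemma 2

Let $B=\{i:E_i>T,\ x_i=1\}$ and $U=V\setminus B$. A cut containing some $i\in B$ satisfies the claim, because $R^t_i>T-t$. If $U$ is empty, we are done.

Otherwise, place segments of lengths $E_i$, $i\in U$, end to end in order, and repeat this pattern periodically along the real line. Let $\rho$ equal $x_i/E_i$ on the segments of sensor $i$. Define
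$$D(\theta)=\int_\theta^{\theta+T}\rho .$$
We claim that $D\le1$ everywhere.

By (4), $E(U)/T\ge c(U)\ge m-|B|=x(U)$. So the mean of $D$ over a period, which is $Tx(U)/E(U)$, is at most $1$.

Suppose that $\max D>1$. Then $D$ is nonconstant, as well as continuous, periodic and piecewise linear. Let $\theta$ be the left endpoint of a component of its set of maximizers. The slope of $D$ strictly decreases at $\theta$. Since $D'(s)=\rho(s+T)-\rho(s)$ away from breakpoints, either $\rho$ jumps up at $\theta$ or it jumps down at $\theta+T$.

In the first case, a segment of some sensor $i$ starts at $\theta$, and the preceding segment belongs to a sensor $j$ with $x_j/E_j<x_i/E_i$. Moving a small amount from $x_i$ to $x_j$ decreases the norm, so it must violate a constraint of $Q$. It preserves the total. It also preserves the coordinate bounds, since $x_i>0$ and $j\notin B$. Hence some cut $W$ with $x(W)=1$ contains $i$ but not $j$.

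As $x_i>0$ and $x(W)=1$, this cut contains no member of $B$. Its first member is $i$, since otherwise it would contain $i-1=j$. Its segments therefore fill the interval from $\theta$ to $\theta+E(W)$. By (1), $E(W)\ge T$. Thus $D(\theta)\le x(W)=1$, a contradiction.

The second case is the mirror image. It yields a cut with $x(W)=1$ whose segments end at $\theta+T$, and the same contradiction follows. This proves $D\le1$.

If $E_i\le T$, a segment of $i$ fits in an interval of length $T$, so $x_i\le1$. Together with $x\in Q$, this gives $x\in P$.

Finally, let $W\subseteq U$ be a cut whose segments start at $\theta$. Since $E(W)\ge T$,
$$R^t(W)=\int_\theta^{\theta+E(W)}\max\{0,1-t\rho\}\ \ge\ \int_\theta^{\theta+T}(1-t\rho)\ =\ T-tD(\theta)\ \ge\ T-t .$$
∎

## Appendix C: Proof of Lemma 3

The claim is trivial for $t\ge T$. For $t<T$, put $z=\min\{1,R^t/(T-t)\}$. By Lemma 2, $z(W)\ge1$ for every cut. In view of (2), it suffices to prove $z(V)\ge m$.

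The coordinate $z_i$ is the point of $[0,1]$ nearest to
$$x_i+\frac{E_i-Tx_i}{T-t}. \tag{7}$$
Since $x_i\in[0,1]$, the difference $z_i-x_i$ is zero or has the sign of $E_i-Tx_i$.

Suppose that $z(V)<m=x(V)$. Choose $w$ with $z\le w\le\max\{x,z\}$ and $w(V)=m$. Then $w\in Q$, and each $w_i$ lies between $x_i$ and $z_i$. In the sum
$$\langle x,w-x\rangle=\sum_i\Big(\frac{x_i}{E_i}-\frac1T\Big)(w_i-x_i),$$
every term with $w_i\ne x_i$ is therefore negative. By (5), $w=x$, and hence $z\le x$.

By (7), $x_i<c_i$ would imply $z_i>x_i$. So $x\ge c$, and (4) forces $x=c$. But then $E_i-Tx_i\ge0$ for all $i$, which gives $z\ge x$. This contradicts $z(V)<m$. ∎

## Appendix D: Proof of Lemma 4

Let $y^s$ be the vector of activation counts after $s$ timeslots, and put $d^s=y^s-sx$. For $s<t$, let $a$ be the indicator of the profile selected in timeslot $s+1$.

All sensors are still available, and $p_i=1-y^s_i/E_i$. Thus $a$ minimizes $\langle y^s,\cdot\rangle$ among the feasible profiles of size $m$. By Lemmas 1 and 2, $x$ is an average of such profiles, so $\langle y^s,a-x\rangle\le0$. By (5), $\langle x,a-x\rangle\ge0$. It follows that
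$$\langle d^s,a-x\rangle\le0,\qquad \|a-x\|^2=\|a\|^2-\|x\|^2-2\langle x,a-x\rangle\le\|a\|^2 .$$
Since $d^{s+1}=d^s+(a-x)$ and $a$ is a 0–1 vector,
$$\|d^{s+1}\|^2\le\|d^s\|^2+\sum_i a_i/E_i .$$
Summing over $s=0,\dots,t-1$ gives $\|y-tx\|^2\le\sum_i y_i/E_i\le N$. ∎
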